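# How Small Can the Band Be? A Tight Trade-off for Switching Regret in Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many base learners are needed to track a switching comparator in adversarial linear bandits over the $d$-dimensional Euclidean ball. Luo, Zhang, Zhao and Zhou (2022) reach the optimal regret $\tilde O(\sqrt{dST})$ for $S$ segments by corralling $T$ learners. We consider all coordinate-free algorithms that keep $k$ vectors between rounds, with unlimited scalar memory and computation. For $d\gtrsim k$, $S\ge2$ and long horizons, their minimax regret against an adaptive adversary is
$$\tilde\Theta\Big(\sqrt{dST}\,\big(\tfrac{T}{dS}\big)^{\frac1{8k-2}}\Big).$$
One, two and three vectors thus give $T^{2/3}$, $T^{4/7}$ and $T^{6/11}$. The rate $\tilde O(\sqrt{dST})$ takes $\Theta(\log T/\log\log T)$ vectors. The lower bound holds in expectation for a comparator fixed in advance. The upper bound holds with high probability for all comparators at once, and takes $O(kd)$ time per round.

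## 1 Introduction

A common way to handle a changing environment is to run many copies of a learner and let a meta algorithm choose among them. For a known number of segments $S$, the copies are often unnecessary. With full information on the Euclidean ball, a single run of gradient descent has switching regret $O(\sqrt{ST})$ (Zinkevich, 2003). For multi-armed bandits, a single weight vector suffices (Auer et al., 2002).

Linear bandits on the ball appear to be different. One mirror descent iterate gives static regret $\tilde O(\sqrt{dT})$ (Bubeck et al., 2012), but Luo et al. (2022) combine $T$ iterates to obtain switching regret $\tilde O(\sqrt{dST})$. Their Appendix A observes that the usual analysis breaks down for a single barrier-regularized learner with clipping or mixing. That observation does not rule out a better regularizer, a better estimator or a few well-chosen copies. This leads to our question: *how far can the band be shrunk, and what regret is possible with a band of size $k$?*

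We count the vectors that an algorithm carries between rounds (Section 2). The algorithm may draw isotropic random directions, form arbitrary linear combinations and remember any number of scalars. We determine the optimal regret for every $k$, up to logarithmic factors and a factor $k^3$:

| Vectors stored | Minimax switching regret |
|---|---|
| $1$ | $(dS)^{1/3}\,T^{2/3}$ |
| $2$ | $(dS)^{3/7}\,T^{4/7}$ |
| $k$ | $(dS)^{\frac{2k-1}{4k-1}}\,T^{\frac{2k}{4k-1}}$ |
| $\log T/\log\log T$ | $\sqrt{dST}$ |

The main result is the lower bound, developed in Sections 3 and 4. For $k=1$ it covers mirror descent with any rotation-invariant regularizer and isotropic exploration, whatever the clipping, mixing, bias, learning-rate schedule or restart rule. For larger $k$ it shows that no constant number of such learners reaches $\sqrt T$, whatever the meta algorithm.

Section 5 gives a matching algorithm. With logarithmically many learners, it extends the Euclidean guarantee of Luo et al. to adaptive adversaries and high probability.

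The lower bound has two restrictions. First, it concerns coordinate-free algorithms. Some such restriction is needed, since otherwise vectors could be written into the scalar memory. Second, its adversary is adaptive, whereas Luo et al. state their theorem for an oblivious one. We do not determine the oblivious trade-off.

**High-level ideas.** A coordinate-free learner can measure the part of the loss that lies in the span of its memory. Of the remaining part, it can measure only the length. The adversary can therefore point that part towards a new comparator without changing the law of the feedback. This works until the comparator drifts into the stored span.

The drift follows a linear system with $k$ states. We show that each state can watch only a limited range of time scales, even when the system is random and time-varying. Moreover, low static regret forces one state to move slowly. Among $k$ well-separated scales, one is then left unwatched.

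**Related work.** The closest work is Luo et al. (2022), which builds on Agarwal et al. (2017). Mayo (2026) proves high-probability static regret $\tilde O(\sqrt{dT})$ on the ball. Rumi et al. (2026) and Jacobsen et al. (2026) study dynamic regret without action constraints, and the latter also prove the static $\Omega(\sqrt{dT})$ bound on the ball. Qian and Wei (2026) and Zhang (2026) study adaptation to unknown switching in multi-armed bandits. We know of no earlier regret lower bound in terms of the number of stored iterates for this problem.

With full information, the number of live copies has been reduced by Hazan and Seshadhri (2009), György et al. (2012) and Lu and Hazan (2022). Srinivas et al. (2022) prove memory lower bounds, counted in bits, for the experts problem. Our model is closer in spirit to the limited-memory iterations of Arjevani et al. (2016). Hiding a short interval from a learner that rarely explores is the idea behind the bandit lower bound of Daniely et al. (2015).

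Our algorithm uses the potential and sampling scheme of Bubeck et al. (2012), with spherical exploration. It also uses a linear bias of the kind found in Abernethy and Rakhlin (2009) and Zimmert and Lattimore (2022), and restarts on negative regret as in Bubeck et al. (2017).

## 2 Problem Setup and Notations

**Problem setup.** In round $t\in[T]$, the adversary picks a loss vector $\ell_t$ and the learner picks $x_t$, both in the Euclidean unit ball of $\mathbb R^d$. The learner observes $\langle\ell_t,x_t\rangle$. The adversary may use everything that happened before round $t$, including the learner's earlier random draws. We work with gains $g_t=-\ell_t$, so that
$$\mathrm{Reg}(u_1,\dots,u_T)=\sum_{t=1}^T\langle g_t,u_t-x_t\rangle .$$
Comparators lie in the unit ball and are constant on each of at most $S$ intervals, where $S$ is known.

**Algorithms with $k$ vectors.** At the start of round $t$, a *$k$-vector algorithm* holds a matrix $Q_t$ with at most $k$ orthonormal columns. Its span $V_t$ is the *memory*, and initially $V_1=\{0\}$. The round has three steps.

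1. Choose coefficients with $\|\alpha_t\|^2+\beta_t^2\le1$.
2. Draw $\sigma_t$ uniformly from the unit sphere of $V_t^\perp$, play $x_t=Q_t\alpha_t+\beta_t\sigma_t$ and observe the loss. If $V_t=\mathbb R^d$, set $\sigma_t=0$.
3. Choose a matrix $A_t$ with at most $k$ orthonormal columns, and set $Q_{t+1}=[Q_t,\sigma_t]A_t$.

The choices $\alpha_t,\beta_t,A_t$ are arbitrary functions of the losses observed so far and of the learner's coins.

Requiring orthonormality loses nothing. The coordinates of any $k$ vectors in a basis of their span are scalars, so the algorithm knows all their norms and inner products. It can also play a uniform point of the whole sphere by randomizing $(\alpha_t,\beta_t)$.

The model thus includes $k$ mirror descent learners with rotation-invariant regularizers, combined by any rule based on losses and inner products. Exploration must use random directions rather than coordinate axes. With $k\ge d$ an algorithm can store a full basis, so the question is of interest for $k<d$.

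**Notations.** Norms are Euclidean, and $P_V$ is the orthogonal projection onto $V$. We write $N=T/(dS)$. The notation $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides powers of $\log T$.

## 3 Hiding a Switch from a Small Band: A Recipe

In this section and the next, $d\ge10^4k$, $z$ is a fixed unit vector and $\rho\in(0,1)$ is a parameter. We allow gains of norm up to $3$ and rescale at the end.

The adversary works in *windows* of $2n$ rounds. Fix a window, condition on everything before it, and number its rounds $1,\dots,2n$. Thus $V_1$ now denotes the memory at the start of the window. Proofs for this section are in Appendix A.

**Step 1: make the feedback independent of the attack.** Define the *shadow* of $z$ by repeated projection:
$$y_1=P_{V_1}z,\qquad y_{t+1}=P_{V_{t+1}}y_t,\qquad D_t=1-\|y_t\|^2,\qquad a_t=\frac{\rho}{\max\{\rho,D_t\}}.$$
The sequence $D_t$ is nondecreasing. The adversary plays
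$$g_t=(a_t+\xi_t)\,y_t+w_t. \tag{1}$$
The $\xi_t$ are independent, with density $\varphi(x)=\cos^2(\pi x/2)$ on $[-1,1]$. The *steering vector* $w_t$ is any unit vector in $V_t^\perp$ chosen from the past.

With $h_t=\langle y_t,x_t\rangle$ and $c_t=\langle\sigma_t,w_t\rangle$, the observed gain is $(a_t+\xi_t)h_t+\beta_tc_t$. Let $\mathcal G_t$ be the *transcript*, consisting of the learner's coins and observed gains through round $t$. Put $\mathcal G=\mathcal G_{2n}$ and $\bar c_t=\mathbb E[c_t\mid\mathcal G_t]$.

**Lemma 1.**

(a) The law of $\mathcal G$ does not depend on the steering rule, and $\mathcal G$ is independent of anything the adversary draws at the start of the window. The quantities $D_t,a_t,h_t,\bar c_t$ are fixed functions of the transcript.

(b) $\mathbb E[a_t\bar c_t^{\,2}]\le\frac{100}d\,\mathbb E[a_t(1-h_t)]$.

(c) Let $u$ be chosen at the start of the window. Given $\mathcal G$ and the complete history before round $t$, the variable $\langle\sigma_t,u\rangle$ has mean $\bar c_t\langle w_t,u\rangle$ and variance at most $\frac2d\operatorname{dist}(u,V_t)^2$.

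**Step 2: unroll the memory.** Work in $\mathbb R^d\oplus\mathbb R^{2n}$, where the second summand has orthonormal basis $\mathbf e_1,\dots,\mathbf e_{2n}$. Replace each random direction $\sigma_t$ by $\mathbf e_t$:
$$\tilde Q_1=Q_1,\qquad \tilde Q_{t+1}=[\tilde Q_t,\mathbf e_t]A_t .$$
Let $U_t$ be the span of $\tilde Q_t$ and let $\Pi_t=P_{U_t}$. Both are determined by the transcript.

Fix $\varepsilon\in[0,1]$. At the start of the window, draw a uniform unit vector $z'\perp z$ and set $u=\sqrt{1-\varepsilon^2}\,z+\varepsilon z'$. The steering may depend on $u$. Define
$$s_t=\operatorname{dist}(u,V_t),\quad \lambda_t=\langle w_t,u\rangle,\quad f_t=\sum_{\tau<t}\lambda_\tau\bar c_\tau\mathbf e_\tau,\quad M_t=1-(1-\varepsilon^2)(1-D_t).$$
The adversary can give $\lambda_t$ any value in $[0,s_t]$, and this gain goes to the comparator alone. The vector $f_t$ records the resulting signal. The next lemma says that steering remains possible as long as the memory retains little of that signal.

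**Lemma 2.**

(a) $\mathbb E\langle g_t,u-x_t\rangle\ge\mathbb E\big[a_t(1-h_t)+\lambda_t-a_t\sqrt{D_t}\,\|f_t\|\big]-\varepsilon^2-\rho$.

(b) Consider a $\mathcal G$-measurable event on which, almost surely, $\sqrt{D_t}\,\|f_t\|\le M_t/20$ and $\|\Pi_tf_t\|^2\le M_t/20$. On this event, $\Pr(s_t^2\ge M_t/4\mid\mathcal G)\ge0.9$.

**Step 3: find an unwatched time scale.** Let $L\ge4k^2$ be an integer such that $L^{2k-2}$ divides $n$. For $0\le j<k$, partition $[n]$ into consecutive *level-$j$ blocks* of length $n_j=n/L^{2j}$. For $j<k-1$, each level-$j$ block has $L^2$ *children* at level $j+1$.

For a vector $v$ of the unrolled space, $v_J$ keeps only the coordinates in a set $J$ of rounds. The prefix $v_{<t}$ keeps the $\mathbb R^d$ part and the coordinates before $t$.

Call a level-$j$ block $J$ *frozen* if $U_{\max J+1}$ has a subspace of dimension $j+1$ on which
$$\|v_J\|\le\theta_j\|v_{<\min J}\|,\qquad \theta_j=\frac{2j+1}{\sqrt L}.$$
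Informally, $j+1$ stored directions barely move during $J$. The adversary knows whether $J$ is frozen as soon as $J$ ends.

**Lemma 3.** Let $I$ be a frozen level-$j$ block, let $t\in I$, and let $f$ be supported on the rounds of $I$ before $t$, with $\|f\|\le L\phi$. If $j<k-1$, assume also that for each child $J$ of $I$:

- $\|f_J\|\le\phi$;
- $f_J=0$ unless $J$ directly follows a child of $I$ that is not frozen.

Then $\|\Pi_tf\|\le12k\sqrt L\,\phi$.

This improves on the trivial bound $L\phi$ by a factor of order $\sqrt L/k$.

## 4 Optimal Lower Bound for $k$ Vectors

Assume $N\ge(12k)^{8k}$. Set $\gamma=10^{-6}$ and
$$L=\big\lfloor(k^2N)^{\frac1{4k-1}}\big\rfloor,\qquad n=dL^{4k-2},\qquad \rho=\frac{\gamma}{k^2L^{2k-1}},\qquad W=\Big\lfloor\frac L{k^2}\Big\rfloor,$$
$$G=W\rho n,\qquad \Gamma=\frac{2000\rho n}d,\qquad \kappa=\frac{4k^2\Gamma}n .$$
Then $L\ge144k^2$, and substitution gives
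$$\rho\Gamma=\frac{2000\gamma^2}{k^4},\qquad G\kappa\le\frac{8000\gamma^2L}{k^4},\qquad \frac G{n_{k-1}}\le\frac\gamma{k^4},\qquad \kappa n_{k-1}=8000\gamma L\ge1. \tag{2}$$

Consider the event that the learner keeps the shadow and explores little:
$$\mathcal E=\Big\{D_{n+1}<\rho\ \text{ and }\ \sum_{t\le2n}a_t\bar c_t^{\,2}\le\Gamma\Big\}.$$
By Lemma 1, its probability does not depend on the steering. We use one strategy that profits when $\mathcal E$ fails and another that profits when it holds.

**The holding strategy.** The comparator is $z$, so $\varepsilon=0$. Round $t$ is *active* if $D_t\ge\rho$ and $\sum_{\tau<t}a_\tau\bar c_\tau^{\,2}\le\Gamma$. Steer so that $\lambda_t=\min\{20\rho,s_t\}$ in active rounds and $\lambda_t=0$ otherwise.

**Lemma 4.** The expected regret of a held window is at least $(18\Pr(\mathcal E^c)-3)\rho n$.

**The attacking strategy.** Draw a uniform level $j\in\{0,\dots,k-1\}$ and then a uniform level-$j$ block $I$. Set $\varepsilon^2=G/n_j$ and $\lambda=40k\varepsilon^2$. The comparator is $z$ before $I$ and $u$ from the start of $I$.

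Call round $t\le n$ *calm* if, for every level $i$, the sum of $\bar c_\tau^{\,2}$ over the earlier rounds of its level-$i$ block is at most $\kappa n_i$. A round of $I$ is *active* if it is calm and one of the following holds:

- $j=k-1$;
- its level-$(j+1)$ block directly follows a child of $I$ that is not frozen.

Before $I$, choose $w_t$ orthogonal to both $z$ and $u$. Within $I$, set $\lambda_t=\min\{\lambda,s_t\}$ in active rounds and $\lambda_t=0$ otherwise. After $I$, play zero gains. Below, $\Pr(\mathcal E)$ still refers to a window in which (1) is used throughout.

**Lemma 5.** The expected regret of an attacked window is at least $(18\Pr(\mathcal E)-4)G$.

Appendix B proves these lemmas and mixes the two strategies to obtain the main result.

**Theorem 6.** There is an absolute constant $c>0$ with the following property. Let $k\ge1$, $d\ge10^4k$, $S\ge2$ and $T\ge(12k)^{8k}dS$. For every $k$-vector algorithm, there are an adversary and a fixed comparator sequence with at most $S$ segments such that
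$$\mathbb E[\mathrm{Reg}(u_1,\dots,u_T)]\ge\frac c{k^3}\sqrt{dST}\,\Big(\frac T{dS}\Big)^{\frac1{8k-2}}.$$

## 5 A Matching Algorithm

**Base algorithm overview.** Time is divided into epochs. Learner $j$ stores the sum $v_j$ of the gain estimates since its last reset. A scalar $m_j$ records the estimated gain of the whole algorithm over the same period. Learner $0$ runs for the entire epoch. The other $k-1$ learners are reset at geometrically spaced values of $\|v_j\|$.

**Meta algorithm overview.** The meta algorithm uses exponential weights on the learners and on an idle expert, which proposes $0$ and needs no vector. An epoch ends early only if its estimated static regret is negative, so early restarts cost nothing.

> **Algorithm 1.**
>
> **Input:** $k$ and $\rho\in(0,1]$.
>
> **Define:** $B=8d/\rho$, $n=\lceil d/\rho^2\rceil$, $\Lambda=\rho^{-1/(2k-1)}$ and $\Phi(v)=\|v\|-B\log(1+\|v\|/B)$. Let $b=C_0B\log T$ for a large absolute constant $C_0$, and let $H_j=2b\Lambda^{2j}$.
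>
> **At the start of each epoch:** set $\omega_*=1$, and set $v_j=0$, $m_j=0$ for $0\le j<k$.
>
> **In each round $t$:**
>
> 1. Compute
> $$p_j=\frac{v_j}{B+\|v_j\|},\qquad \omega_j=e^{(\Phi(v_j)-m_j)/B},\qquad \mu_t=\frac{\sum_j\omega_jp_j}{\omega_*+\sum_j\omega_j},\qquad \delta_t=\max\{\rho,1-\|\mu_t\|\}.$$
> 2. With probability $\delta_t$, play a uniform unit vector $x_t$ and set $\hat g_t=\frac d{\delta_t}\langle g_t,x_t\rangle x_t$. Otherwise play $x_t=\mu_t/\|\mu_t\|$ and set $\hat g_t=0$.
> 3. Set $\tilde g_t=\hat g_t-\frac\rho{\delta_t}\mu_t$. Add $\tilde g_t$ to every $v_j$ and $\langle\tilde g_t,\mu_t\rangle$ to every $m_j$. Set $\omega_*\leftarrow1+\omega_*e^{-\langle\tilde g_t,\mu_t\rangle/B}$.
> 4. For each $j\ge1$ with $\|v_j\|\ge\min\{H_j,\|v_0-v_j\|/2\}$, reset $v_j$ and $m_j$ to zero.
> 5. End the epoch if $\|v_0\|<m_0$ or if it has lasted $n$ rounds.

The parameters here are separate from those of Section 4. Algorithm 1 is a $k$-vector algorithm and takes $O(kd)$ time per round. Appendix C proves the following guarantee.

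**Theorem 7.** Let $T\ge\max\{2,dS\}$, $1\le k\le T$ and $\rho=N^{-\frac{2k-1}{4k-1}}$. Against any adversary, with probability at least $1-1/T$, Algorithm 1 satisfies
$$\mathrm{Reg}(u_1,\dots,u_T)=O\Big(\log^2T\cdot\sqrt{dST}\,\Big(\frac T{dS}\Big)^{\frac1{8k-2}}\Big)$$
simultaneously for all comparator sequences with at most $S$ segments.

**Corollary 8.** Suppose that $S\ge2$, $d\ge10^4\log T$ and $dS\le T^{0.99}$. The number of vectors needed for regret $\tilde O(\sqrt{dST})$ is $\Theta(\log T/\log\log T)$.

*Proof.* If $k\ge\log T/\log\log T$, then $N^{1/(8k-2)}\le\log T$ and Theorem 7 applies. If $k=o(\log T/\log\log T)$, the assumptions of Theorem 6 eventually hold, and $k^{-3}N^{1/(8k-2)}$ exceeds every fixed power of $\log T$. ∎

## 6 Conclusion and Discussions

On the Euclidean ball, the band of $T$ learners can be shrunk to order $\log T/\log\log T$. For coordinate-free algorithms facing an adaptive adversary, it cannot be shrunk further, and each constant band size has its own regret exponent.

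The oblivious case remains open. Our adversary steers orthogonally to the memory. An oblivious adversary cannot do so, and a learner might then detect changes using a few random test vectors. It also remains to find the right model and trade-off for $\ell_p$ balls with $p\ne2$, which have less symmetry.

## Appendix A. Omitted Details for Section 3

### A.1 Proof of Lemma 1

Let $\mathcal F_t$ be the complete history through round $t$, including the adversary's initial draws. Write $m=d-\dim V_t$.

**(a)** Since $\sigma_t\perp y_t$,
$$Q_{t+1}^\top y_{t+1}=Q_{t+1}^\top y_t=A_t^\top\begin{pmatrix}Q_t^\top y_t\\0\end{pmatrix}. \tag{3}$$
Hence $Q_t^\top y_t$ is a function of the transcript, and so are $D_t$, $a_t$ and $h_t=\langle Q_t^\top y_t,\alpha_t\rangle$.

Given $\mathcal F_{t-1}$, the variable $c_t$ is distributed as one coordinate of a uniform unit vector in $\mathbb R^m$. It is independent of $\xi_t$ and of the current coins. So the conditional joint law of $c_t$ and the next transcript entry depends only on $\mathcal G_{t-1}$. Induction proves (a). It also shows that $\mathcal G$ and $\mathcal F_t$ are conditionally independent given $\mathcal G_t$.

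**(b)** Condition on $\mathcal F_{t-1}$ and on the coins that determine $\alpha_t,\beta_t$. If $h_t<1/2$, then $\mathbb E\bar c_t^{\,2}\le\mathbb Ec_t^2=1/m\le2(1-h_t)/m$.

If $h_t\ge1/2$, the feedback is equivalent to $\xi_t+\beta_tc_t/h_t$. Reveal $|c_t|$ as well. By Jensen's inequality, this can only increase the second moment of the posterior mean. The two signs of $c_t$ are equally likely. They give translates $\varphi_+,\varphi_-$ of $\varphi$ whose shifts differ by at most $4|\beta_t|$. Given $|c_t|$, the second moment of the posterior mean is
$$c_t^2\int\frac{(\varphi_+-\varphi_-)^2}{2(\varphi_++\varphi_-)}\le c_t^2\int\big(\sqrt{\varphi_+}-\sqrt{\varphi_-}\big)^2\le16\beta_t^2c_t^2\int\big((\sqrt\varphi)'\big)^2=4\pi^2\beta_t^2c_t^2 .$$
Also $\beta_t^2\le1-h_t^2\le2(1-h_t)$. In both cases, $\mathbb E\bar c_t^{\,2}\le8\pi^2(1-h_t)/m\le100(1-h_t)/d$. Multiply by $a_t$ and take expectations.

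**(c)** By the conditional independence from (a), it suffices to condition on $\mathcal F_{t-1}$ and $\mathcal G_t$. Then $c_t$ has mean $\bar c_t$. Its law is either a point mass or has density proportional to $(1-c^2)^{(m-3)/2}$ times a log-concave likelihood.

We use the following inequality of Brascamp and Lieb (1976). If a density on $\mathbb R$ is proportional to $e^{-\psi}$ and $\psi(x)-Kx^2/2$ is convex, then its variance is at most $1/K$. Here it gives $\operatorname{Var}(c_t)\le1/(m-3)$.

Write $\sigma_t=c_tw_t+\sqrt{1-c_t^2}\,\sigma'$. The vector $\sigma'$ is uniform on the unit sphere of $(V_t+\mathbb Rw_t)^\perp$, independently of $c_t$ and the feedback. So $\langle\sigma_t,u\rangle$ has the stated mean, and its variance is at most
$$\frac{\langle w_t,u\rangle^2}{m-3}+\frac{\operatorname{dist}(u,V_t)^2-\langle w_t,u\rangle^2}{m-1}\le\frac2d\operatorname{dist}(u,V_t)^2. \qquad∎$$

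### A.2 Proof of Lemma 2

Put
$$\chi_t=\varepsilon z'+\sum_{\tau<t}\langle\sigma_\tau,u\rangle\mathbf e_\tau,\qquad \zeta_t=\chi_t-f_t,\qquad r_t=\Pi_tz-z .$$
The columns of $\tilde Q_t$ are orthonormal. By induction and (3),
$$Q_t^\top u=\tilde Q_t^\top\big(\sqrt{1-\varepsilon^2}\,z+\chi_t\big),\qquad Q_t^\top y_t=\tilde Q_t^\top z .$$
In particular, $\|r_t\|^2=D_t$. Since $\chi_t\perp z$, we obtain
$$\langle y_t,u\rangle=\sqrt{1-\varepsilon^2}\,(1-D_t)+\langle r_t,\chi_t\rangle, \tag{4}$$
$$s_t^2=M_t-2\sqrt{1-\varepsilon^2}\,\langle r_t,\chi_t\rangle-\|\Pi_t\chi_t\|^2. \tag{5}$$

Condition on $\mathcal G$. Then $r_t$ and $\Pi_t$ are fixed, and $z'$ is still uniform. By Lemma 1(c), the $\mathbf e_\tau$-coordinates of $\zeta_t$ are martingale differences for a filtration that contains $z'$. Thus $\mathbb E[\zeta_t\mid\mathcal G]=0$.

**(a)** The variables $\xi_t$ and $c_t$ are centered given the past and the current coins. The expected regret of round $t$ is therefore $\mathbb E[a_t(\langle y_t,u\rangle-h_t)+\lambda_t]$. Substitute (4) and use
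$$\sqrt{1-\varepsilon^2}\,(1-D_t)\ge1-\varepsilon^2-D_t,\qquad a_tD_t\le\rho,\qquad |\langle r_t,f_t\rangle|\le\sqrt{D_t}\,\|f_t\| .$$

**(b)** The sequences $D_\tau$, $M_\tau$ and $\|f_\tau\|$ are nondecreasing. Hence (5) gives $\mathbb E[s_\tau^2\mid\mathcal G]\le1.1M_t$ for all $\tau\le t$. Since $M_t\ge\varepsilon^2$, Lemma 1(c) yields
$$\mathbb E[\zeta_t\zeta_t^\top\mid\mathcal G]\preceq\frac{3M_t}d\,\mathrm{Id}.$$
By (5) and the assumptions, $s_t^2\ge0.8M_t-Y$, where $Y=2|\langle r_t,\zeta_t\rangle|+2\|\Pi_t\zeta_t\|^2$. Since $D_t\le M_t$ and $d\ge10^4k$,
$$\mathbb E[Y\mid\mathcal G]\le\big(2\sqrt{3/d}+6k/d\big)M_t\le M_t/20 .$$
Markov's inequality gives $Y\le M_t/2$ with conditional probability at least $0.9$. ∎

### A.3 Proof of Lemma 3

Since $U_{\tau+1}\subseteq U_\tau+\mathbb R\mathbf e_\tau$, prefixes of stored vectors were themselves stored. That is, if $v\in U_t$ and $\tau\le t$, then $v_{<\tau}\in U_\tau$.

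**Removing the frozen directions.** Let $E$ witness that $I$ is frozen, and let $r=\min I$. The map $p\mapsto p_{<r}$ is injective on $E$. Fix a unit vector $v\in U_t$. Choose $p\in E$ such that $p_{<r}$ is the projection of $v_{<r}$ onto $E_{<r}$, and put $q=v-p_{<t}$. Then
$$q\in U_t,\qquad q_{<r}\perp E_{<r},\qquad \|p_I\|\le\theta_j\le1,\qquad \|q\|\le\|v-p_{<r}\|+\|p_I\|\le2 .$$
In particular, $|\langle p_{<t},f\rangle|\le\theta_jL\phi\le2k\sqrt L\,\phi$.

If $j=k-1$, then $E_{<t}=U_t$ by dimension. So $q=0$ and we are done. Assume from now on that $j<k-1$.

**The remaining direction forgets quickly.** We claim that every child $J$ of $I$ that ends before $t$ and is not frozen satisfies
$$\|q_J\|\ge L^{-1/2}\|q_{<\min J}\|. \tag{6}$$
Suppose not, so that in particular $q_{<\min J}\ne0$. For $\mu\in\mathbb R$ and $p'\in E$, put
$$x=(\mu q+p')_{<\max J+1}\in U_{\max J+1},\qquad X=\|x_{<\min J}\| .$$
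Since $q_{<r}\perp p'_{<r}$, we have $\|p'_{<r}\|\le X$, and hence $\|p'_I\|\le\theta_jX$. The same orthogonality gives
$$|\mu|\,\|q_{<\min J}\|\le\|\mu q_{<\min J}+p'_{<r}\|\le X+\|p'_I\|\le2X .$$
Thus $x=0$ only when $\mu=0$ and $p'=0$, so these vectors form a space of dimension $j+2$. They also satisfy $\|x_J\|\le(2L^{-1/2}+\theta_j)X=\theta_{j+1}X$. So $J$ is frozen, a contradiction.

**Summing over the children.** List the children covered by (6) from latest to earliest as $J_0,J_1,\dots$. Let $J_i^+$ be the next child after $J_i$, or the empty set if there is none.

By (6), the squared prefix norm of $q$ grows by a factor of at least $1+1/L$ across each $J_i$. For $i\ge1$, the block $J_i^+$ ends no later than $J_{i-1}$. Hence, for every integer $l\ge0$,
$$\sum_{i\ge lL}\|q_{J_i^+}\|^2\le4(1+1/L)^{1-lL}\le8\cdot2^{-l}.$$
Apply Cauchy–Schwarz to each group of $L$ consecutive indices:
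$$|\langle q,f\rangle|\le\phi\sum_i\|q_{J_i^+}\|\le\phi\sqrt{8L}\sum_{l\ge0}2^{-l/2}\le10\sqrt L\,\phi .$$
Therefore $|\langle v,f\rangle|\le(2k+10)\sqrt L\,\phi\le12k\sqrt L\,\phi$ for every unit vector $v\in U_t$. ∎

## Appendix B. Omitted Details for Section 4

### B.1 Proof of Lemma 4

Here $M_t=D_t$. If $D_t<\rho$, no earlier round was active, so $f_t=0$.

Suppose $D_t\ge\rho$. The sum of $a_\tau\bar c_\tau^{\,2}$ over active rounds is at most $\Gamma+1$, and $a_\tau\ge a_t=\rho/D_t$ for $\tau\le t$. By (2) and $\rho\le\gamma$,
$$\|f_t\|^2\le400\rho(\Gamma+1)D_t\le D_t/400 .$$
It follows that $a_t\sqrt{D_t}\,\|f_t\|\le\rho/20$ in every round, and that Lemma 2(b) applies. In an active round, $s_t\ge\sqrt\rho/2\ge20\rho$ with conditional probability at least $0.9$. Hence $\mathbb E[\lambda_t\mid\mathcal G]\ge18\rho$ in such a round.

Let $Y=\sum_{t\le2n}a_t\bar c_t^{\,2}$. If $Y\le\Gamma$ and $D_{n+1}\ge\rho$, the last $n$ rounds are all active. By Lemmas 2(a) and 1(b), the expected regret is at least
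$$\frac d{100}\,\mathbb EY+18\rho n\Pr(Y\le\Gamma,\ D_{n+1}\ge\rho)-2.1\rho n .$$
The first term is at least $20\rho n\Pr(Y>\Gamma)$. The two events partition $\mathcal E^c$. ∎

### B.2 Proof of Lemma 5

For the analysis, continue (1) after $I$ with arbitrary steering, and count regret only through $I$. This leaves the regret unchanged and makes $(j,I)$ independent of $\mathcal G$.

**The cost of the attack.** Fix $(j,I)$. Since $\kappa n_i\ge1$, the sum of $\bar c_t^{\,2}$ over the calm rounds of a level-$i$ block is at most $2\kappa n_i$. For $t\in I$, (2) therefore gives
$$\rho\|f_t\|^2\le2\rho\lambda^2\kappa n=12800\,k^4\rho\Gamma\varepsilon^4\le\varepsilon^4/400. \tag{7}$$

Before $I$, apply Lemma 2(a) to the comparator $z$, whose signal is zero. Each round has expected regret at least $-\rho$.

Within $I$, apply it to $u$, using $a_t\sqrt{D_t}\le\sqrt\rho$ and (7). Each round has expected regret at least $\mathbb E\lambda_t-1.05\varepsilon^2-\rho$.

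Since $\varepsilon^2n_j=G$ and $\rho n\le G$, the total is at least $\mathbb E\sum_{t\in I}\lambda_t-4G$.

**The gain in a frozen block.** Suppose that $\mathcal E$ holds and $I$ is frozen. This is a $\mathcal G$-measurable event. For $t\in I$, Lemma 3 applies to $f_t$ with $\phi^2=2\lambda^2\kappa n_j/L^2$. By (2),
$$\|\Pi_tf_t\|^2\le\frac{288k^2\lambda^2\kappa n_j}L=\frac{460800\,k^4G\kappa}L\,\varepsilon^2\le\frac{\varepsilon^2}{20}.$$
Together with (7), $D_t<\rho$ and $M_t\ge\varepsilon^2$, this verifies the assumptions of Lemma 2(b). By (2) we also have $\lambda\le\varepsilon/2$. So every active round of $I$ has $\mathbb E[\lambda_t\mid\mathcal G]\ge0.9\lambda$.

**Counting useful rounds.** Fix a transcript in $\mathcal E$. The vector $v=\Pi_{n+1}z$ satisfies $\|v-z\|<\sqrt\rho$. Hence $\|v_{[n]}\|\le2\sqrt\rho\,\|v_{<1}\|\le\theta_0\|v_{<1}\|$, and the level-$0$ block is frozen. Consequently, every round of $[n]$ has a level $j$ such that:

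- its level-$j$ block is frozen;
- either $j=k-1$ or its level-$(j+1)$ block is not frozen.

Let $X_j$ count the rounds with this property at level $j$. Then $\sum_jX_j\ge n$.

On $\mathcal E$ we have $a_t=1$ for $t\le n$, so $\sum_{t\le n}\bar c_t^{\,2}\le\Gamma$. At each level $i$, the blocks whose sum exceeds $\kappa n_i$ contain at most $\Gamma/\kappa$ rounds. Thus at most $k\Gamma/\kappa=n/(4k)$ rounds are not calm.

Let $X_j'$ count the rounds in frozen level-$j$ blocks that would be active if their block were attacked. Passing from a child to its successor loses at most one child per block. Hence
$$X_j'\ge X_j-\frac n{L^2}-\frac n{4k},\qquad\text{and so}\qquad\sum_jX_j'\ge\frac n2 .$$
We always have $\lambda_t\ge0$. Averaging over $(j,I)$ on $\mathcal E$ gives
$$\mathbb E\Big[\sum_{t\in I}\lambda_t\ \Big|\ \mathcal G\Big]\ge0.9\sum_j\frac{n_j}{kn}\cdot\frac{40kG}{n_j}\,X_j'\ge18G. \qquad∎$$

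### B.3 Proof of Theorem 6

A *game* consists of $W$ windows. With probability $1/2$, hold in all of them. Otherwise pick a uniform window, hold in all earlier windows, attack in the chosen one, and play zero gains afterwards. The comparator has at most two segments in a game.

Condition on the history before the game. Let $q_i$ be the probability of $\mathcal E$ in window $i$ when all earlier windows were held. Window $i$ is held with probability between $1/2$ and $1$, and attacked with probability $1/(2W)$. By Lemmas 4 and 5, the expected regret of the game is at least
$$\sum_{i=1}^W\Big[\big(9(1-q_i)-3\big)\rho n+(9q_i-2)\rho n\Big]=4G .$$

Play $\lfloor S/2\rfloor$ games in succession. They take at most $SnW\le SdL^{4k-1}/k^2\le T$ rounds, and any remaining rounds have zero gains. Since $L\ge144k^2$,
$$G\ge\frac{\gamma dL^{2k}}{2k^4},\qquad L^{2k}\ge(1+1/L)^{-2k}(k^2N)^{\frac{2k}{4k-1}}\ge\frac k2N^{\frac{2k}{4k-1}} .$$
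After dividing all gains by $3$, the expected regret is at least
$$c\,k^{-3}dS\,N^{\frac{2k}{4k-1}}=c\,k^{-3}\sqrt{dST}\,N^{\frac1{8k-2}} .$$

The choices of strategy, window, $j$, $I$ and $z'$ can all be drawn before play begins, and they determine the comparator sequence. Some realization of them achieves at least the average regret. Fixing that realization proves the theorem. ∎

## Appendix C. Omitted Details for Section 5

Write $\mathbb E_t$ for expectation given the past and $g_t$. Directly from the definitions,
$$\|\tilde g_t\|\le B/4,\qquad \delta_t\,\mathbb E_t\|\tilde g_t\|^2\le4d,\qquad 1-\|\mu_t\|^2\le2\delta_t,\qquad \|\mathbb E_tx_t-\mu_t\|\le\rho. \tag{8}$$

### C.1 Bounding the estimation error

**Lemma 9.** With probability at least $1-1/(3T)$, every interval $I$ and every $u$ in the unit ball satisfy
$$\sum_{t\in I}\langle g_t,u-\mu_t\rangle\le\sum_{t\in I}\langle\tilde g_t,u-\mu_t\rangle+2\rho|I|+b/3 .$$

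*Proof.* Fix $u$, and put $v=u-\mu_t$ and $\eta=\rho/8$. For a uniform unit vector $\sigma$, let $X=d\langle g_t,\sigma\rangle\langle v,\sigma\rangle$, which has mean $\langle g_t,v\rangle$. The even moments of a coordinate of $\sqrt d\,\sigma$ are at most the standard Gaussian ones. By Cauchy–Schwarz,
$$\mathbb E|X|^l\le(2l-1)!!\,\|v\|^l\le2^{l-1}l!\,\|v\|^l .$$
Since $\eta\|v\|/\delta_t\le1/4$, expanding the exponential gives
$$\mathbb E_te^{-\eta\langle\hat g_t,v\rangle}\le1-\eta\langle g_t,v\rangle+4\eta^2\|v\|^2/\delta_t .$$
By (8),
$$\frac{4\eta\|v\|^2}{\delta_t}\le\frac\rho{\delta_t}\big(1-\langle u,\mu_t\rangle\big)\le2\rho+\langle\tilde g_t-\hat g_t,v\rangle .$$
The vector $\tilde g_t-\hat g_t$ is determined by the past, so $\mathbb E_t\exp\big(\eta(\langle g_t-\tilde g_t,v\rangle-2\rho)\big)\le1$.

Apply Markov's inequality, with a union bound over all intervals and over a $1/T$-net of the ball of size at most $(3T)^d$. This gives deviation $O(d\log T/\eta)=O(B\log T)$ on the net. Passing to the whole ball adds at most $B$. ∎

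### C.2 Bounding the weights

**Lemma 10.** With probability at least $1-1/(3T)$, both of the following hold.

- After every update and before any reset, $\|v_j\|-m_j\le b/3$ for all $j$.
- Every interval $I$ within an epoch satisfies $\sum_{t\in I}\langle\tilde g_t,\mu_t\rangle\ge-b/3$.

*Proof.* We have $\nabla\Phi(v_j)=p_j$ and $\nabla^2\Phi(v)\preceq\mathrm{Id}/(B+\|v\|)$. Give the idle expert the proposal $p_*=0$. By (8), step 3 multiplies each weight by at most $e^{X_j+Y_j}$ and then adds $1$ to $\omega_*$, where
$$X_j=\frac{\langle\tilde g_t,p_j-\mu_t\rangle}B,\qquad Y_j=\frac{(1-\|p_j\|)\|\tilde g_t\|^2}{B^2}.$$
Since $|X_j|\le1/2$ and $0\le Y_j\le1/16$, we have $e^{X_j+Y_j}\le1+X_j+2X_j^2+2Y_j$.

Under the normalized weights, $p_j$ has mean $\mu_t$. So $X_j$ has mean zero, $\|p_j-\mu_t\|^2$ has mean at most $2\delta_t$, and $1-\|p_j\|$ has mean at most $\delta_t$. If $\Omega$ is the total weight at the start of the round, the total both before and after the resets is at most
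$$\big(1+6\delta_t\|\tilde g_t\|^2/B^2\big)\Omega+k .$$
Its conditional expectation is at most $(1+24d/B^2)\Omega+k$, and $24dn/B^2\le1$.

Fix $s\le t$, and restrict to the event that an epoch starts at $s$ and contains $t$. The total weight after the update in round $t$, multiplied by the indicator of this event, has expectation at most $ek(T+2)$. By Markov's inequality and a union bound, all weights are at most $T^{O(1)}$ with the required probability.

For the first claim, use $\Phi(v_j)\ge\|v_j\|-B\log(1+T)$. For the second, note that at the end of $I$ we have $\omega_*\ge\exp\big(-\sum_{t\in I}\langle\tilde g_t,\mu_t\rangle/B\big)$. ∎

### C.3 From $k$ learners to all intervals

**Lemma 11.** On the events of Lemmas 9 and 10, every interval $I$ within an epoch satisfies
$$\max_{\|u\|\le1}\sum_{t\in I}\langle\tilde g_t,u-\mu_t\rangle=O(\Lambda b\log T).$$

*Proof.* Let $Z_t$ and $R_t$ be the values of $v_0$ and $\|v_0\|-m_0$ after $t$ rounds of the epoch. The stopping rule, (8) and Lemma 10 give $-B/2\le R_t\le b/3$. For $s\le t$, define
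$$\Delta(s,t)=\|Z_t-Z_s\|-\|Z_t\|+\|Z_s\|\ge0 .$$
The quantity to be bounded on $(s,t]$ equals $\Delta(s,t)+R_t-R_s$, so it suffices to bound $\Delta$.

A *run* of a learner is the period from one reset to the next, with the epoch boundaries counted as resets. We have three facts.

1. $\|Z_t\|\ge\|Z_s\|-b$ for $s\le t$. This follows from the second claim of Lemma 10.
2. $\Delta(r,t)\le b$ if a run starts at $r$ and includes $t$. This follows from the first claim of Lemma 10.
3. $\|Z_t\|\le3n+2b/3\le b/\rho=b\Lambda^{2k-1}$. This follows from Lemma 9 with $u=0$.

Cut the epoch at the first times that $\|Z\|$ reaches $10b,20b,40b,\dots$. There are $O(\log T)$ pieces, and $\Delta$ is subadditive over adjacent intervals. It is therefore enough to prove $\Delta(s,t)=O(\Lambda b)$ when $s$ and $t$ lie in one piece.

On the first piece $\|Z\|\le11b$, and the claim is immediate. On a later piece, $0.9R\le\|Z\|\le2.1R$ for some $R\ge10b$. Let $x=\|Z_t-Z_s\|$. If $x\le2b\Lambda$, use $\Delta(s,t)\le2x$. Otherwise, by fact 3, there is $j\in\{1,\dots,k-1\}$ with $H_j/\Lambda\le x\le H_j\Lambda$.

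With $\hat Z=Z/\|Z\|$, every pair of times at which $Z$ is nonzero satisfies
$$\|Z_s\|\|Z_t\|\,\|\hat Z_t-\hat Z_s\|^2=\Delta(s,t)\big(\|Z_t-Z_s\|+\|Z_t\|-\|Z_s\|\big). \tag{9}$$

*Each run turns little.* Consider a run of learner $j$ that starts at $r$ and shares a round with $(s,t]$. The reset rule gives $\|Z_r\|\ge\frac23\cdot0.9R=0.6R$. For each time $\tau\in[s,t]$ in the run, $\|Z_\tau-Z_r\|\le H_j+B/4\le2H_j$. By (9) and fact 2,
$$\|\hat Z_\tau-\hat Z_r\|\le3\sqrt{bH_j}/R .$$

*There are few runs.* Each run contained in $[s,t]$ and ended by step 4 has displacement at least $H=\min\{H_j,0.45R\}\ge2b$. By fact 2, it raises $\|Z\|$ by at least $H/2$. By fact 1, these runs together raise $\|Z\|$ by at most $x+2b\le2x$. Since $x\le4.2R$, only $O(1+x/H_j)$ runs meet $(s,t]$.

The two estimates give $\|\hat Z_t-\hat Z_s\|=O\big((1+x/H_j)\sqrt{bH_j}/R\big)$. The last factor in (9) is at least $x-b\ge x/2$. Hence
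$$\Delta(s,t)=O\Big(\frac{bH_j}x\Big(1+\frac x{H_j}\Big)^2\Big)=O\Big(b\Big(\frac{H_j}x+\frac x{H_j}\Big)\Big)=O(\Lambda b). \qquad∎$$

### C.4 Proof of Theorem 7

Work on the events of Lemmas 9 and 10, and consider one segment of the comparator. It meets at most two epochs that it does not contain as completed epochs. By Lemma 11, each of these contributes $O(\Lambda b\log T)$ to the estimated regret.

A completed epoch inside the segment contributes at most its final value of $\|v_0\|-m_0$. This value is negative unless the epoch has $n$ rounds, in which case it is at most $b/3$. Over the whole horizon there are at most $T/n$ epochs of length $n$.

By (8) and Azuma's inequality, with probability at least $1-1/(3T)$,
$$\sum_{t=1}^T\langle g_t,\mu_t-x_t\rangle\le\rho T+O(\sqrt{T\log T}).$$
Now apply Lemma 9 to each segment. With probability at least $1-1/T$, all comparator sequences with at most $S$ segments satisfy
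$$\mathrm{Reg}=O\Big(S\Lambda b\log T+\frac{Tb}n+\rho T+\sqrt{T\log T}\Big)=O\Big(\log^2T\,\big(dS\rho^{-\frac{2k}{2k-1}}+\rho T\big)\Big).$$
For $\rho=N^{-\frac{2k-1}{4k-1}}$, both terms in the last bracket equal $\sqrt{dST}\,N^{\frac1{8k-2}}$. ∎
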